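# Superlinear acceleration of regular splittings for diffusive M-matrices by nested three-step alternating iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=I-P$ with $P$ stochastic. A polynomial preconditioner $Q$ that costs $m$ products with $A$, and keeps $I-QA$ non-negative for every such $A$, is worth at most $m$ Jacobi steps. We show that this barrier disappears for nearest-neighbour chains whose diagonal is bounded below and whose powers satisfy two-sided Gaussian bounds. Symmetry is not assumed, and the class contains the discrete Neumann problem with arbitrary uniformly elliptic edge coefficients in every dimension. Nesting a three-step alternating iteration gives weak regular splittings of cost $m$ that enlarge the spectral gap by a factor of order $m^\alpha$, until the gap is of order one. The exponent $\alpha>1$ depends only on the constants in the hypotheses. For symmetric uniformly elliptic problems on a discrete torus, we reach $m^{2-\varepsilon}$ with a non-negative iteration matrix when the coefficients are nearly constant or periodic. The same holds, with an explicit failure probability, for independent identically distributed coefficients in dimension at least two.

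## 1. Introduction

A real square matrix is an *M-matrix* if it equals $sI-B$ with $B\ge0$ entrywise and $s\ge\rho(B)$. After positive diagonal scalings, an irreducible singular M-matrix takes the form $A=I-P$ with $P$ stochastic. Such a matrix has index one, so its group inverse $A^\#$ exists. Markov chains and Neumann problems lead to consistent systems
$$Au=b,\qquad b\in R(A),\tag{1}$$
of this kind. The simplest scheme for (1) is $u^{i+1}=Pu^i+b$, which we call the Jacobi iteration.

Benzi and Szyld [2] showed that alternating two regular splittings of a monotone matrix is no slower, per cycle, than using either one. Nandi, Sahoo and Mishra [13] obtained a three-step version for group monotone matrices; see also [15]. They also introduced nonsingular preconditioners $Q$ that commute with $A$, which preserve the solution $A^\#b$. Their Theorem 4.6 gives conditions under which a proper G-regular splitting of $QA$ is no slower than a given splitting of $A$. These comparisons do not account for the extra work. We ask whether alternation and commuting preconditioners can gain more than they cost while the iteration matrix stays non-negative.

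Let $p(s)=1-sq(s)$ be a polynomial of degree at most $m$. Put $Q=q(A)$ and $H=p(A)=I-QA$. A step of
$$u^{i+1}=Hu^i+Qb\tag{2}$$
costs $m$ products with $A$. On eigenvalues near zero it acts like $\tau=q(0)$ Jacobi steps, and we call $\tau$ the *gain*. The splitting $QA=I-H$ is regular exactly when $H\ge0$.

Chebyshev acceleration [7] has gain of order $m^2$, but does not in general keep $H\ge0$. If $H\ge0$ is required for every stochastic $P$, a long cyclic permutation shows that $p(1-z)$ has non-negative coefficients, and hence $\tau\le m$. This is the absolute monotonicity barrier known from time stepping [3, 10].

For the constant-coefficient heat equation the barrier can be passed with Legendre and Gegenbauer polynomials; see Meyer, Balsara and Aslam [11], O'Sullivan [14], and the monotonicity proofs of Tan, Aslam and Bertozzi [17]. Positivity with variable coefficients is studied for particular Runge–Kutta methods in [6]. We know of no published proof of a superlinear gain for general variable coefficients.

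We prove two results.

* **A superlinear gain for all diffusive matrices** (Theorem 4.3). Suppose $P$ is a nearest-neighbour chain with diagonal bounded below and two-sided Gaussian bounds. An explicit nested three-step scheme with $m=3^k$ has $H\ge0$, $Q\ge0$ and gain $m^\alpha$. Here $\alpha>1$ depends only on the constants in these hypotheses, and not on $k$ or the order of $A$.
* **An almost quadratic gain under homogenization** (Theorem 5.2 and Corollary 5.3). For symmetric uniformly elliptic grid problems whose heat kernel is close to a Gaussian on large scales, the gain $cm^{2-\varepsilon}$ is possible with $H\ge0$.

The recursion in the first result resembles the silver stepsize schedule of Altschuler and Parrilo [1], which gives a fractional acceleration of gradient descent. Our constraint is entrywise, and the proof is different. It carries a weighted Harnack inequality from each level of the recursion to the next.

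Section 2 collects preliminaries and settles a question from [13]. Section 3 introduces diffusive matrices. Sections 4 and 5 prove the two results, and Section 6 concludes.

## 2. Preliminaries

Matrices are indexed by a finite or countable set $X$, and their entries are written $B(x,y)$. Matrix inequalities are entrywise, while $\preceq$ denotes the order of quadratic forms. We put $\|B\|=\sup_x\sum_y|B(x,y)|$. The range and null space are $R(B)$ and $N(B)$. For a finite matrix, the *convergence factor* $\gamma(B)$ is the largest modulus of an eigenvalue different from $1$.

### 2.1. Splittings

A splitting $A=U-V$ with $U^{-1}\ge0$ is *regular* if $V\ge0$, and *weak regular* if $U^{-1}V\ge0$.

**Lemma 2.1.** *Let $A$ be a finite matrix of index one. Suppose $q(0)\ne0$ and $|p(s)|<1$ at every nonzero eigenvalue $s$ of $A$. Then $Q$ is nonsingular, and for $b\in R(A)$ the scheme (2) converges to $A^\#b+(I-AA^\#)u^0$. If $H\ge0$ and $Q\ge0$, then $A=Q^{-1}-(Q^{-1}-A)$ is weak regular.*

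*Proof.* The polynomial $q$ vanishes at no eigenvalue of $A$. We have $u^i-A^\#b=H^i(u^0-A^\#b)$. The matrix $H$ is the identity on $N(A)$ and has spectral radius less than one on $R(A)$. The last assertion follows from the definition. ∎

### 2.2. Group monotone preconditioning

The preconditioning theory of [13] needs a commuting $Q$ with $(QA)^\#\ge0$, and the construction of such a $Q$ is left open there. It reduces to a linear feasibility problem.

**Proposition 2.2.** *Let $A$ be a finite real matrix of index one and let $\Pi=AA^\#$. A nonsingular $Q$ with $QA=AQ$ and $(QA)^\#\ge0$ exists if and only if some $B$ satisfies*
$$AB=BA,\qquad \Pi B=B,\qquad B\ge0,\qquad B+\Pi\ge0 .$$

*Proof.* Given $Q$, the matrix $W=(QA)^\#=A^\#Q^{-1}$ commutes with $A$ and has the same range and null space. Since $W^\#$ is a polynomial in $W$, we can write $\Pi=WW^\#=\sum_{j\ge1}c_jW^j$ as a finite sum. Take $B=\sum|c_j|W^j$.

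Conversely, $W=B+t\Pi$ is non-negative for $0\le t\le1$ and vanishes on $N(A)$. It is invertible on $R(A)$ for all but finitely many $t$. For such a $t$, the matrix $Q=A^\#W^\#+I-\Pi$ is nonsingular, commutes with $A$, and satisfies $(QA)^\#=W$. ∎

If $A$ is an irreducible singular M-matrix of order at least two, no such $Q$ exists, because the nonzero matrix $W\ge0$ would annihilate a positive vector. This is why we use ordinary regular splittings of $QA$ in place of proper ones.

## 3. Diffusive matrices

**Definition 3.1.** Let $r$ be a metric on $X$ and let $P$ be stochastic. We call $A=I-P$ *diffusive with constant $C_0\ge1$* if the following hold.

(a) $P(x,x)\ge1/C_0$, and $P(x,y)=0$ when $r(x,y)>1$.

(b) There are numbers $v_n(y)>0$, with $v_n(y)\le C_0v_l(y)$ for $n\le l\le2n$, such that for all $n\ge1$ and $r=r(x,y)$,
$$P^n(x,y)\le C_0\,v_n(y)\,e^{-r^2/(C_0n)},\tag{3}$$
$$P^n(x,y)\ge C_0^{-1}v_n(y)\,e^{-C_0r^2/n}\quad\text{if } r\le n/C_0.\tag{4}$$

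**Example 3.1.** Take a connected graph with symmetric weights $\mu_{xy}$ and a loop at each vertex. Put $\mu(x)=\sum_y\mu_{xy}$ and $P(x,y)=\mu_{xy}/\mu(x)$, and suppose $P$ is bounded below on edges and loops. Suppose also that all balls and functions satisfy
$$\mu(B(x,2\ell))\le C\mu(B(x,\ell)),$$
$$\min_c\sum_{y\in B(x,\ell)}\mu(y)(u(y)-c)^2\le C\ell^2\sum_{y,z\in B(x,2\ell)}\mu_{yz}(u(y)-u(z))^2 .$$
Delmotte's theorem [5] gives (3) and (4) with $v_n(y)=\mu(y)/\mu(B(y,\sqrt n))$. The constant depends only on those in the hypotheses. For a finite graph, apply the theorem to its product with $\mathbb Z$ and sum over the extra coordinate.

In particular, consider
$$(Au)(x)=\frac1{4d}\sum_{y\sim x}\mu_{xy}\bigl(u(x)-u(y)\bigr),\qquad \Lambda^{-1}\le\mu_{xy}=\mu_{yx}\le1,\tag{5}$$
on $\mathbb Z^d$, on a discrete torus, or on a cube $\{1,\dots,N\}^d$. The last case is the Neumann problem. These matrices are diffusive with a constant depending only on $d$ and the *contrast* $\Lambda$.

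**Example 3.2.** Consider nearest-neighbour chains on $\mathbb Z^d$ with $P(x,x)\ge c>0$ and $P(x,x+e)=P(x,x-e)\ge c$ for every coordinate vector $e$. They satisfy (3) and (4) by Mustapha [12]. They discretize operators in non-divergence form and are in general not reversible.

In this section and the next, $A$ is diffusive, and positive constants $c,C$ depend only on $C_0$.

**Lemma 3.1.** *There is $K_0=K_0(C_0)\ge1$ such that*
$$P^n(x,y)\le K_0\,e^{-r(x,y)/\sqrt n}\,P^{2n}(x,y)\qquad(n\ge1).$$

*Proof.* Let $D=\lceil4C_0^2\rceil$. If $n<D$, then $P^n\le C_0^DP^{2n}$, and $P^n(x,y)=0$ for $r(x,y)>D$. This suffices.

If $n\ge D$, write $n=l_1+\dots+l_D$ with integers $l_i\in[n/(2D),2n/D]$, and let $l$ be one of them. If $P^l(x,y)>0$, then $r(x,y)\le l\le(l+n)/C_0$. Moreover $C_0/(l+n)\le1/(2C_0l)$ and $v_l(y)\le Cv_{l+n}(y)$. So (3) and (4) give
$$P^l(x,y)\le Ce^{-r(x,y)^2/(2C_0l)}P^{l+n}(x,y).$$

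Expand $P^n=P^{l_1}\cdots P^{l_D}$ as a sum over chains from $x$ to $y$. Each chain has a link of length at least $r(x,y)/D$. Applying the last inequality to that link gives
$$P^n(x,y)\le DC\,e^{-r(x,y)^2/(2C_0D^2n)}P^{2n}(x,y),$$
and the claim follows. ∎

**Lemma 3.2.** *Fix an integer $\nu\ge1+\log_2K_0$. There is $C'=C'(C_0,\nu)$ such that $0\le(I+nA)^{-\nu}(x,y)\le C'v_n(y)$ for all integers $n\ge1$.*

*Proof.* Fix $y$ and put $M_l=\sup_xP^l(x,y)$. This sequence is nonincreasing, with $M_0\le C_0M_1$ and $M_l\le K_0M_{2l}$. Hence $M_l\le C''(n/(l+1))^{\nu-1}M_n$ for $0\le l<n$.

The binomial series gives $(I+nA)^{-\nu}=\sum_{l\ge0}\beta_lP^l$, where $\sum\beta_l=1$ and $0\le\beta_l\le(l+1)^{\nu-1}n^{-\nu}$. Therefore $\sum\beta_lM_l\le(C''+1)M_n$. Now use (3). ∎

The next lemma replaces the spectral theorem. Its argument is a discrete form of Kato's criterion for holomorphic semigroups [8]. Put
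$$\kappa=\frac1{6\pi K_0},\qquad S=\{w\in\mathbb C:\operatorname{Re}w\ge\kappa|\operatorname{Im}w|\}.$$
On $S$ we have $\operatorname{Re}w\ge\kappa|w|/2$.

**Lemma 3.3.** *Every nonzero spectral value of $P$, acting on bounded functions, equals $e^{-\zeta}$ for some $\zeta\in S$. If $g$ is a polynomial with $g(1)=0$, then*
$$\|g(P)\|\le\frac1\kappa\int_{-\pi}^{\pi}\bigl|g(e^{-\kappa|\theta|+i\theta})\bigr|\,\frac{d\theta}{|\theta|}.\tag{6}$$

*Proof.* Let $z=|z|e^{i\theta}$ with $0<|\theta|\le\pi$, and first suppose $|z|\ge1$. Put $n=\lfloor\pi/|\theta|\rfloor$ and $h(z)=z^{2n}-z^n/K_0$.

By Lemma 3.1, $h(P)\ge0$, so $\|h(P)\|=1-1/K_0$. Since $\operatorname{Re}z^n\le0$, we have $|h(z)|\ge|z|^{2n}$. Thus $h(z)I-h(P)$ has an inverse of norm at most $K_0|z|^{-2n}$. It also equals $(zI-P)V$, where $V$ is a polynomial in $P$ with $\|V\|\le3n|z|^{2n}$. Consequently
$$\|(zI-P)^{-1}\|\le3nK_0\le\frac1{2\kappa|\theta|}.$$

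A Neumann series about $e^{i\theta}$ now shows that the resolvent exists, with norm at most $1/(\kappa|\theta|)$, whenever $|z|\ge e^{-\kappa|\theta|}$. This locates the spectrum.

For $0<\varrho<1$, the curve $e^{-\kappa|\theta|+i\theta}$ encloses the spectrum of $\varrho P$. Apply Cauchy's formula to $g(\varrho P)$ on this curve, insert the resolvent bound, and let $\varrho\uparrow1$. ∎

## 4. Nested three-step alternating iterations

Fix a small $a>0$, and put
$$\lambda=3+a,\qquad t_k=\lambda^k,\qquad f(z)=z\bigl((1+a)z-a\bigr)z .$$

**Algorithm 1.** Let $\mathcal S_0(u)=Pu+b$. Given $\mathcal S_k$, define $\mathcal S_{k+1}(u)$ by
$$u'=\mathcal S_k(u),\qquad u''=(1+a)\mathcal S_k(u')-au',\qquad \mathcal S_{k+1}(u)=\mathcal S_k(u'').$$

One application of $\mathcal S_k$ costs $3^k$ products with $P$. We have $\mathcal S_k(u)=H_ku+Q_kb$ with $H_k=I-Q_kA$, where $H_0=P$, $Q_0=I$ and
$$H_{k+1}=f(H_k),\qquad Q_{k+1}=\bigl(I+H_k+(1+a)H_k^2\bigr)Q_k.\tag{7}$$
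Thus $H_k=f_k(P)$, where $f_k$ is the $k$-th iterate of $f$. The gain is $f_k'(1)=t_k$.

In the language of [13], level $k+1$ is the three-step alternation of the splittings with leading matrices $U_k$, $U_k/(1+a)$ and $U_k$, where $U_k=Q_k^{-1}$. The middle iteration matrix has a negative entry as soon as a diagonal entry of $H_k$ falls below $a/(1+a)$. We must show that the product is nevertheless non-negative at every level, for one fixed $a$.

We first study the scalar functions $E_k(w)=f_k(e^{-w/t_k})$. This is the rescaling used in Poincaré's linearization at a repelling fixed point.

**Lemma 4.1.** *If $a$ is small enough in terms of $\kappa$, the following hold for all $k\ge0$ and $w\in S$.*

(i) *If $|w|\le4$, then $|E_k(w)-e^{-w}|\le Ca|w|^2$ and $|E_k(w)|\le e^{-\kappa|w|/4}$.*

(ii) *If $|w|>4$, then $|E_k(w)|\le e^{-\kappa/4}$. If also $|w|\le4t_k$, then $|E_k(w)|\le e^{-\kappa\sqrt{|w|}/8}$.*

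(iii) *For each fixed $W$, we have $E_k(w)-e^{-w}\to0$ as $a\to0$, uniformly in $k$ and in $|w|\le\min\{W,4t_k\}$.*

*Proof.* (i) The function $f(e^{-w/\lambda})-e^{-w}$ is analytic in $(a,w)$. It vanishes when $a=0$, and it vanishes to second order at $w=0$. So its modulus is at most $C_1a|w|^2$ for $|w|\le4$ and $a\le1/10$.

Assume also $48C_1a\le1/10$. We prove the first bound with $C=3C_1$ by induction. It is trivial for $k=0$. We have $E_{k+1}(w)=f(E_k(w/\lambda))$, and $|f'|\le5$ on the disc of radius $11/10$. Hence
$$|E_{k+1}(w)-e^{-w}|\le\bigl(15/\lambda^2+1\bigr)C_1a|w|^2\le3C_1a|w|^2.$$
The second bound follows for small $a$, because $|e^{-w}|\le e^{-\kappa|w|/2}$.

(ii) For small $a$ we have $|f(z)|\le|z|^2$ on the disc $|z|\le e^{-\kappa/4}$. If $|w|>4t_k$, then $e^{-w/t_k}$ already lies in this disc.

Otherwise let $j$ be least such that $w'=w/\lambda^j$ satisfies $|w'|\le4$. Then $1\le j\le k$, $|w'|>1$, and
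$$E_k(w)=f_j\bigl(E_{k-j}(w')\bigr).\tag{8}$$
By (i), $|E_k(w)|\le e^{-\kappa2^j/4}$. Finally $4^j\ge\lambda^j\ge|w|/4$.

(iii) For $|w|\le4$, use (i). For $4<|w|\le W$, the index $j$ in (8) is bounded. As $a\to0$, we have $f_j(z)\to z^{3^j}$ locally uniformly and $\lambda^j\to3^j$. Apply (i) to $E_{k-j}(w')$. ∎

**Lemma 4.2.** *For every $\eta>0$ there are $k_0$ and $a_1>0$, depending only on $\eta$ and $C_0$, with the following property. If $a\le a_1$, $k\ge k_0$ and $n=\lfloor t_k\rfloor$, then*
$$|H_k^j(x,y)-P^{jn}(x,y)|\le\eta\,v_n(y)\qquad(j=1,2).$$

*Proof.* Let $\nu=\lceil1+\log_2K_0\rceil$ and
$$g(z)=\bigl(f_k(z)^j-z^{jn}\bigr)\bigl(1+n(1-z)\bigr)^\nu .$$
Then $H_k^j-P^{jn}=g(P)(I+nA)^{-\nu}$. By Lemma 3.2, it suffices to make $\|g(P)\|$ small.

On the curve in (6), write $z=e^{-w/t_k}$ with $w=t_k(\kappa|\theta|-i\theta)$. Then $w\in S$ and $|w|\le4t_k$. On each half of the curve, the measure $d\theta/|\theta|$ becomes $d|w|/|w|$. With $\beta=n/t_k\in[1-3^{-k},1]$,
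$$|g(z)|\le|E_k(w)^j-e^{-j\beta w}|\,(1+|w|)^\nu .$$

Split the integral into three parts.

* By Lemma 4.1(i), the part $|w|\le4$ is at most $C(a+3^{-k})$.
* By Lemma 4.1(ii), the part $|w|>W$ tends to zero as $W\to\infty$, uniformly in small $a$ and in $k\ge1$.
* For fixed $W$, Lemma 4.1(iii) makes the remaining part as small as we wish, once $a$ is small and $k$ is large. ∎

Lemma 4.2 alone does not give $H_k\ge0$, since distant entries of $P^n$ are far smaller than its error term. The induction in the next proof controls those entries.

**Theorem 4.3.** *For every $C_0$ there are $a_0,c>0$ with the following property. Let $A$ be diffusive with constant $C_0$, let $0<a\le a_0$, and put $\alpha=\log_3(3+a)>1$. Then for every $k\ge0$, with $m=3^k$:*

(i) *$H_k\ge0$, $Q_k\ge0$, and the gain is $m^\alpha$.*

(ii) *If $X$ is finite, then $Q_k$ is nonsingular and commutes with $A$. The splitting $Q_kA=I-H_k$ is regular, the splitting $A=Q_k^{-1}-(Q_k^{-1}-A)$ is weak regular, and*
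$$1-\gamma(H_k)\ge c\min\{1,\ m^\alpha(1-\gamma(P))\}.$$
*For $b,u^0\in R(A)$, the iterates of $\mathcal S_k$ converge to $A^\#b$.*

*Proof.* Put $K=3K_0$ and write $r=r(x,y)$. We prove by induction that
$$0\le H_k(x,y)\le K\,e^{-r/\sqrt{t_k}}\,H_k^2(x,y)\qquad\text{for all }x,y.\tag{9}$$

*Choice of constants.* Set
$$R_0=2\log(8K^2),\qquad \eta=\tfrac12C_0^{-2}e^{-2C_0R_0^2}.$$
Take $k_0$ and $a_1$ from Lemma 4.2. Enlarge $k_0$ so that $R_0\sqrt t\le\lfloor t\rfloor/C_0$ for all $t\ge3^{k_0}$. Take $a_0\le\min\{a_1,1/(2K)\}$, small enough for Lemma 4.1. We decrease $a_0$ once more in the next step.

*The levels $k\le k_0$.* Let $N=3^k$. As $a\to0$, the coefficients of $f_k(z)$ tend to those of $z^N$. Also $P^l\le C_0^NP^N$ for $0\le l\le N$. So for small $a_0$ we have $\frac34P^N\le H_k\le\frac54P^N$ at these finitely many levels. Since $N\le t_k$ and $\frac54\cdot\frac{16}9<3$, Lemma 3.1 gives (9).

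*Non-negativity at the next level.* Assume (9) for some $k\ge k_0$. Write $H=H_k$, $t=t_{k+1}$ and $n=\lfloor t\rfloor$. From $0\le H\le KH^2$ we get $H^2\le KH^3$. Since $H_{k+1}=(1+a)H^3-aH^2$ and $aK\le\frac12$,
$$\tfrac12H^3\le H_{k+1}\le2H^3.\tag{10}$$
In particular $H_{k+1}\ge0$.

*Distant entries, $r\ge R_0\sqrt t$.* Apply (9) to each factor of $H^3$. The triangle inequality gives
$$H^3(x,y)\le K^3e^{-r/\sqrt{t_k}}H^6(x,y).$$
By (10), $H^6\le4H_{k+1}^2$. Since $\sqrt\lambda\ge\frac32$,
$$H_{k+1}(x,y)\le8K^3e^{-3r/(2\sqrt t)}H_{k+1}^2(x,y)\le Ke^{-r/\sqrt t}H_{k+1}^2(x,y).$$
The last step uses $8K^2e^{-R_0/2}=1$.

*Nearby entries, $r<R_0\sqrt t$.* Here $r\le n/C_0$ and $t\le2n$. By (4), both $P^n(x,y)$ and $P^{2n}(x,y)$ are at least $2\eta v_n(y)$. Lemmas 4.2 and 3.1 therefore give
$$H_{k+1}(x,y)\le\tfrac32P^n(x,y)\le\tfrac32K_0e^{-r/\sqrt t}P^{2n}(x,y)\le3K_0e^{-r/\sqrt t}H_{k+1}^2(x,y).$$

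This completes the induction. Now (7) gives $Q_k\ge0$, and $t_k=m^\alpha$. This proves (i).

For (ii), note that $P$ is primitive by (4). Let $z\ne1$ be an eigenvalue of $P$. If $z=0$, then $f_k(z)=0$. Otherwise Lemma 3.3 gives $z=e^{-\zeta}$ with $\zeta\in S$, and $|\zeta|\ge-\log|z|\ge1-\gamma(P)$. By Lemma 4.1,
$$|f_k(z)|=|E_k(t_k\zeta)|\le\exp\Bigl(-\frac\kappa4\min\{1,\ t_k(1-\gamma(P))\}\Bigr).$$
This gives the bound on $\gamma(H_k)$, and Lemma 2.1 gives the remaining assertions. ∎

We next turn to nonsingular matrices.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, let $X$ be finite and $\sigma>0$. Then $A+\sigma I$ has a weak regular splitting $U-V$ in which $U^{-1}$ is a polynomial in $A$ of degree $m-1$ and*
$$\|U^{-1}V\|\le\frac1{1+m^\alpha\sigma}.$$

*Proof.* Put $Y_k=f_k(1+\sigma)$. For $y\ge1$ we have $f(y)-1\ge\lambda(y-1)$, so $Y_k\ge1+t_k\sigma$. Also
$$Y_{k+1}I-H_{k+1}=(Y_kI-H_k)\bigl[(1+a)(Y_k^2I+Y_kH_k+H_k^2)-a(Y_kI+H_k)\bigr].$$
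The bracket is non-negative, because $Y_k\ge1$ and $H_k\ge0$. Since $Y_0I-H_0=A+\sigma I$, the matrix
$$U^{-1}=(I-H_k/Y_k)(A+\sigma I)^{-1}$$
is non-negative and is a polynomial in $A$ of degree $m-1$. It is nonsingular, and $U^{-1}V=H_k/Y_k$ has norm $1/Y_k$. ∎

For $\sigma\le1$, the maximum-norm error is thus halved with $O(\sigma^{-1/\alpha})$ products. The Jacobi iteration needs order $\sigma^{-1}$ products. If $b\ge0$ and $u^0=0$, the accelerated iterates still increase monotonically to the solution.

The next example shows that the Gaussian bounds cannot simply be omitted.

**Example 4.1.** On a cycle of length greater than $2m$, let $P(x,x)=\frac12$, $P(x,x+1)=\frac13$ and $P(x,x-1)=\frac16$. Condition (a) of Definition 3.1 holds. If $p(A)\ge0$, $p(0)=1$ and $\deg p\le m$, each row of $p(A)$ is a probability distribution on displacements in $[-m,m]$. Its mean is $\tau/6$, so $\tau\le6m$.

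## 5. Commuting preconditioners with almost quadratic gain

Let $A$ be the matrix (5) on $\mathbb Z^d$, and let $|x-y|$ be the graph distance. The matrix $A$ is symmetric, its $\ell^2$ spectrum lies in $[0,1]$, and we may take $v_n=n^{-d/2}$. Constants now depend on $d$ and $\Lambda$. Let $\Gamma_\Sigma$ denote the centred Gaussian density with covariance $\Sigma$.

**Definition 5.1.** Let $l\ge1$ be an integer. The matrix $A$ is *$\delta$-flat at $(x,l)$* if there is $\Sigma$ with $(2d\Lambda)^{-1}I\preceq\Sigma\preceq I$ such that
$$|e^{-jl^2A}(x,y)-\Gamma_{jl^2\Sigma}(y-x)|\le\delta l^{-d}$$
for all $|y-x|\le l$ and all integers $1\le j\le1/\delta$.

We first construct polynomials with quadratic gain whose negative entries are small.

**Lemma 5.1.** *There are constants $c_1,\eta\in(0,1]$ and, for all large $l$, polynomials $G_l$ of degree at most $l$ with $G_l(0)=1$ and*
$$0\le G_l(s)\le1-c_1\min\{1,l^2s\}\qquad(0\le s\le1),\tag{11}$$
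*having the following property. For every $\omega>0$ there is $\delta>0$ such that, if $l\ge1/\delta$ and $A$ is $\delta$-flat at $(x,l)$, then*
$$G_l(A)(x,y)\ge-\omega l^{-d}\ \text{ for all }y,\qquad G_l(A)(x,y)\ge c_1l^{-d}\ \text{ for }|y-x|\le\eta l .$$

*Proof.* Take a smooth radial probability density on $\mathbb R^d$ supported in the ball of radius $\frac12$, and let $\chi$ be its convolution with itself. Then $\chi(0)>0$ and $\hat\chi(\xi)=\varphi(|\xi|_2)\ge0$. Here $\varphi$ is the Fourier transform of the one-dimensional marginal $\psi$ of $\chi$. The function $\psi$ is smooth, even, non-negative and supported in $[-1,1]$, with $\psi(0)>0$.

Define
$$G_l(1-\cos\theta)=\frac{\sum_{j\in\mathbb Z}\psi(j/l)\cos j\theta}{\sum_{j\in\mathbb Z}\psi(j/l)}=\frac{\sum_{j\in\mathbb Z}\varphi(l(\theta+2\pi j))}{\sum_{j\in\mathbb Z}\varphi(2\pi jl)} .$$
The two expressions agree by Poisson summation. The second shows that $G_l\ge0$. The first shows that $G_l$ is a polynomial of degree at most $l$. Its normalized weights are non-negative, and are at least $c/l$ for $|j|\le cl$. Hence $1-G_l\ge c'\min\{1,l^2\theta^2\}$ for $0\le\theta\le\pi/2$, which gives (11).

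Fix $\nu\ge d$ as in Lemma 3.2, and put $\Phi(u)=\varphi(\sqrt{2u})$. Since $\varphi$ decreases rapidly and $\sqrt{2s}=2\sin(\theta/2)$ for $s=1-\cos\theta$,
$$\sup_{0\le s\le1}(1+l^2s)^\nu|G_l(s)-\Phi(l^2s)|\longrightarrow0\qquad(l\to\infty).$$

Given $\epsilon>0$, there is a finite sum $\Psi(u)=\sum_{j=1}^Jb_je^{-ju}$ with $|\Phi-\Psi|\le\epsilon(1+u)^{-\nu}$ on $[0,\infty)$. To obtain it, cut $\Phi$ off continuously at a large $u$, multiply by $e^u$, and apply the Weierstrass theorem in the variable $e^{-u}$.

For large $l$, the spectral theorem, the Cauchy–Schwarz inequality and Lemma 3.2 give
$$|G_l(A)(x,y)-\Psi(l^2A)(x,y)|\le2\epsilon\sup_z(I+l^2A)^{-\nu}(z,z)\le C\epsilon l^{-d}.$$
If $\delta\le1/J$ and $|y-x|\le l$, flatness puts $\Psi(l^2A)(x,y)$ within $\delta l^{-d}\sum|b_j|$ of $\sum b_j\Gamma_{jl^2\Sigma}(y-x)$. The latter function has Fourier transform $\Psi(l^2\xi^t\Sigma\xi/2)$. By Fourier inversion, it is within $C\epsilon l^{-d}$ of
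$$l^{-d}(\det\Sigma)^{-1/2}\chi\bigl(\Sigma^{-1/2}(y-x)/l\bigr).$$
This is non-negative, and is at least $\frac12\chi(0)l^{-d}$ for $|y-x|\le\eta l$, with $\eta=\eta(d,\Lambda)$.

Take $c_1\le\chi(0)/4$, and choose first $\epsilon$ and then $\delta$ small. For $|y-x|>l$, the entry $G_l(A)(x,y)$ is zero. ∎

The negative entries of $G_l(A)$ lie within distance $l$ of the diagonal. We cover them with a power of the polynomial constructed at the previous scale.

**Theorem 5.2.** *Given $d$, $\Lambda$ and $0<\varepsilon<1$, there are $\delta,c>0$ with the following property. For all integers $l_0\ge1/\delta$ and $m\ge1$ there is a polynomial $p$ of degree at most $m$, independent of $A$, with $p(0)=1$ and*
$$0\le p(s)\le1-c\min\{1,\ m^{2-\varepsilon}l_0^{-2}s\}\qquad(0\le s\le1).\tag{12}$$
*Row $x$ of $p(A)$ is non-negative whenever the matrix (5) is $\delta$-flat at $(z,l)$ for all $|z-x|\le m$ and $l_0\le l\le m$.*

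*Proof.* Choose an integer $L$ so large that $D=\lceil6L/\eta\rceil$ satisfies $D^{2-\varepsilon}\le L^2$. Put $l_k=L^kl_0$ and $m_k=D^kl_0^2$, and define
$$F_0(s)=(1-s)^{l_0^2},\qquad F_{k+1}=\tfrac12\bigl(G_{l_{k+1}}+F_k^D\bigr).$$
Then $\deg F_k\le m_k$ and $F_k(0)=1$. By (11), $0\le F_k(s)\le1-\frac12c_1\min\{1,l_k^2s\}$ on $[0,1]$. Also $l_k^2\ge m_k^{2-\varepsilon}l_0^{-2}$.

If $m_k\le m<m_{k+1}$, take $p=F_k$. If $m<l_0^2$, take $p=(1-s)^m$, for which $p(A)\ge0$. In both cases (12) holds.

We will take $1/\delta\ge\max\{C_0,3/\eta\}$. By (4), there is $c_2=c_2(d,\Lambda)\in(0,c_1/2]$ with $F_0(A)(x,y)\ge c_2l_0^{-d}$ for $|y-x|\le l_0$.

*Claim.* Suppose $A$ is $\delta$-flat at $(z,l_j)$ for all $1\le j\le k$ and $|z-x|\le m_k$. Then row $x$ of $F_k(A)$ is non-negative, and its entries with $|y-x|\le\eta l_k$ are at least $c_2l_k^{-d}$.

The claim holds for $k=0$. Assume it for $k$, and assume its hypothesis for $k+1$. Row $x$ of $F_k(A)^D$ involves only rows of $F_k(A)$ within distance $(D-1)m_k$ of $x$. The claim for $k$ applies to all of them, so this row is non-negative.

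Let $h=\lfloor\eta l_k/3\rfloor\ge\eta l_k/6$. If $|y-x|\le l_{k+1}$, then $|y-x|\le Dh$, so there are points $x=z_0,z_1,\dots,z_D=y$ with consecutive distances at most $h$. Move each intermediate point anywhere within distance $h$. Every link still has length at most $\eta l_k$. Summing over these chains gives
$$F_k(A)^D(x,y)\ge(c_2l_k^{-d})^D(c_3l_k^d)^{D-1}=\omega l_k^{-d},$$
where $c_3=c_3(d,\eta)>0$ and $\omega=c_2^Dc_3^{D-1}$.

The number $\omega$ does not depend on $k$, $l_0$ or $\delta$. Choose $\delta$ from Lemma 5.1 for this $\omega$. Then the last bound covers every negative entry in row $x$ of $G_{l_{k+1}}(A)$. The second bound of that lemma, together with $c_2\le c_1/2$, gives the lower bound near the diagonal. This proves the claim and the theorem. ∎

**Corollary 5.3.** *Let $0<\varepsilon<1$, and let $A$ be the matrix (5) on the torus $(\mathbb Z/N\mathbb Z)^d$, $N\ge3$. In each case below there is, for every $m$, a polynomial $q$ of degree less than $m$ such that $Q=q(A)$ is nonsingular, $QA=I-H$ is a regular splitting, and*
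$$1-\gamma(H)\ge c\min\{1,\ m^{2-\varepsilon}(1-\gamma(P))\}.$$
*The polynomial does not depend on $N$, and the constants depend on neither $m$ nor $N$.*

(i) *The coefficients are arbitrary with $\Lambda\le\Lambda_0$, for a suitable $\Lambda_0=\Lambda_0(d,\varepsilon)>1$. This case also covers the Neumann problem on a cube.*

(ii) *The coefficients repeat a fixed periodic pattern, of any contrast, whose period divides $N$.*

(iii) *We have $d\ge2$ and $N>2m+2$, and the coefficients are independent with a common law on $[\Lambda^{-1},1]$. Here $H\ge0$ holds with probability at least $1-CN^de^{-m^c}$.*

*Proof.* Extend the coefficients to $\mathbb Z^d$ periodically. For the cube, extend them by reflection, giving coefficient $1$ to the edges between mirror copies. The finite matrix is the restriction of the extended one to periodic, respectively reflection-invariant, functions. So non-negativity on $\mathbb Z^d$ passes to the finite matrix. By Theorem 5.2 and Lemma 2.1, it remains to check flatness.

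(i) Use the constants for contrast $2$, and let $A_0$ have all coefficients equal to $1$. Since $\Lambda^{-1}A_0\preceq A\preceq A_0$,
$$\|(I+tA)^{-1}-(I+tA_0)^{-1}\|_2\le\Lambda-1\qquad(t>0).$$
The matrix $e^{-tA}$ is obtained by applying the fixed continuous function $e^{1-1/u}$ on $[0,1]$ to this resolvent. Polynomial approximation gives $\|e^{-tA}-e^{-tA_0}\|_2\to0$ as $\Lambda\to1$, uniformly in $t$ and $A$.

Both kernels obey Nash's continuity estimate [5, 16]: for some $\beta>0$ and all $t\ge1$,
$$|e^{-tA}(x,y)-e^{-tA}(x',y)|\le C(|x-x'|/\sqrt t)^\beta\,t^{-d/2}.$$
Averaging both arguments over balls of radius $\varrho\sqrt t$ gives
$$t^{d/2}|e^{-tA}(x,y)-e^{-tA_0}(x,y)|\le C\varrho^\beta+C\varrho^{-d}\|e^{-tA}-e^{-tA_0}\|_2 .$$
Choose $\varrho$, and then $\Lambda_0$, to make this at most $\delta/2$. The local limit theorem for $A_0$ now gives $\delta$-flatness at every $(x,l)$ with $l\ge l_0(d,\varepsilon)$.

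(ii) The local limit theorem for periodic walks (see [9]) gives
$$\sup_{x,y}t^{d/2}|e^{-tA}(x,y)-\Gamma_{t\Sigma}(y-x)|\longrightarrow0\qquad(t\to\infty).$$
The effective covariance satisfies $(2d\Lambda)^{-1}I\preceq\Sigma\preceq(2d)^{-1}I$. So a fixed $l_0$ suffices.

(iii) Since $N>2m+2$, each row of $p(A)$ has the same law as for independent coefficients on $\mathbb Z^d$. For these, Theorem 1 of Dario and Gu [4] provides a deterministic $\Sigma$ in the same range and random times $T(x)$. They satisfy $\Pr(T(x)>t)\le Ce^{-t^{c}/C}$ and
$$|e^{-tA}(x,y)-\Gamma_{t\Sigma}(y-x)|\le Ct^{-d/2-1/4}\qquad\text{for }t\ge\max\{T(x),C|x-y|\}.$$

Apply Theorem 5.2 with $\varepsilon/2$ in place of $\varepsilon$ and $l_0=\lceil C'm^{\varepsilon/4}\rceil$, where $C'$ is large. Row $x$ is non-negative if $T(z)\le l_0^2$ for all $|z-x|\le m$. A union bound over these sites and the $N^d$ rows completes the proof. ∎

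The exponent in Corollary 5.3 is optimal up to $\varepsilon$ among polynomials with $p(0)=1$ and $|p|\le1$ on $[0,1]$. For these, Markov's inequality gives $1-p(s)\le2m^2s$.

## 6. Conclusion

For diffusive M-matrices, nested three-step alternation gains a power of its cost greater than one, while the induced splitting remains weak regular and the preconditioner commutes with $A$. The scheme uses only Jacobi steps and one parameter, which depends on the diffusivity constant. For the nearly constant, periodic and random grid problems of Corollary 5.3, a second construction keeps the iteration matrix non-negative and comes arbitrarily close to the Chebyshev exponent. We do not assert $Q\ge0$ for that construction.

The matrices $H_k=I-m^\alpha A+\cdots$ are also first-order explicit time steps for $\dot u=-Au$. Theorem 4.3 therefore gives $m$-stage steps of length $m^\alpha$ that obey the discrete maximum principle for every diffusive $A$ with the given constant.

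The value of $a_0$ supplied by the proof is very small. We have not optimized it, and we make no claim about efficiency at moderate $m$.
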